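# Three Variables Suffice: Regular Families of Positive Densities Closed under Combining Marginal Models Split into Gaussian and Finite Parts

Claude

*Autonomous unpublished manuscript*

## Summary

Two marginal models, one for $X_1,X_2,X_3$ and one for $X_1,X_2,X_4$, combine into the decomposable model $[123][124]$. We ask when the three-variable marginals of the combined model stay in the family from which it was built. We consider families of positive densities of two and three variables that are closed under this operation, under taking marginals, and under joining two pairs at one variable. The family is assumed to contain independence and to be a regular parametric model around it. We prove that each variable then carries a normal vector and a finite-valued statistic, and that every member is a Gaussian model for the former times an independent contingency table for the latter. Nothing is assumed about families on more than three variables, and no exponential form is assumed. For real variables with continuously differentiable densities, only Gaussian copulas remain. The overlap of two variables is sharp: if marginal models may share only one variable, smooth non-Gaussian closed families exist in every dimension.

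Keywords: Conditional independence; Decomposable model; Gaussian copula; Marginal model; Markov combination; Minimal connector

## 1 Introduction

A graphical model has two ingredients, a graph and a family of distributions. Kim (n.d.) proposes building a large decomposable model by combining marginal models of moderate size, and studies the first ingredient. Keret, Taeb, and Shojaie (2026) give a recent treatment of that problem for undirected graphs. In his last section, Kim turns to the second ingredient. He points out that a model and its marginals need not belong to the same family, gives the conditional Gaussian (CG) distribution as an instance, and calls for further research. For the combined model to be fitted, marginalized and combined again, the family has to survive these operations. We ask which families do.

Two are well known, the Gaussian and the multinomial. They are the standard examples when closure under marginalization is assumed, as in Watanabe (2010). The operation that joins two consistent marginal laws is the Markov combination of Dawid and Lauritzen (1993), which Massa and Lauritzen (2010) extend to families. Frydenberg (1990) determines when a marginal of a CG model is again a graphical CG model, and Sokoloski (2024) gives a criterion for a marginal of a two-block exponential family to keep a prescribed exponential form. These results start from a given form of density. They leave open whether some other family, or a larger one, would be closed.

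Among characterization theorems, Geiger and Heckerman (2002) derive the normal-Wishart prior from independence requirements on graphical models, with the Gaussian likelihood given. Bryc and Plucińska (1985) characterize infinite Gaussian sequences by linear regressions and constant conditional variances. Bryc (2001) shows that regressions on two neighbors can be linear without normality. We assume nothing about regressions, and we have no long sequences to work with.

As an example, let the variables be uniform on $[-1,1]$, and take the marginal models $[13][23]$ and $[14][24]$ with densities

$$(1+\theta x_1x_3)(1+\theta x_2x_3)\quad\text{and}\quad(1+\theta x_1x_4)(1+\theta x_2x_4),\qquad 0<|\theta|<1.$$

Their Markov combination is their product divided by the common marginal $1+\theta^2x_1x_2/3$. Integrating out $x_2$ produces a logarithm in $x_1$, so we have left the polynomial densities. We might enlarge the family to take in the new density and try again. Our main theorem shows that no regular enlargement is closed, and that the obstruction is already present among laws of three variables.

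The proof uses the fact that a closed family has finitely many coordinates, so that different constructions with the same coordinates must give the same law. A few such coincidences force the raising and lowering relations of the Hermite polynomials, apart from a finite-valued remainder.

The article has 8 sections. Section 2 gives the definitions and the main theorem, and section 3 constructs the coordinates. Section 4 assigns a degree to the functions of a variable, and section 5 finds the normal and finite parts of the variable. Section 6 completes the proof. Section 7 gives consequences and compares overlaps of one and two variables. Section 8 concludes, and two routine proofs are left to the Appendix.

## 2 Notation, terminologies and the main theorem

A *type* is a standard Borel probability space, denoted by its measure $\lambda$, $\mu$ or $\nu$. It records the state space and the marginal law of a variable. Joint densities are always taken with respect to the product of the types, so independence has density $1$. Laws converge if their densities converge in $L^1$.

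A *family* $\mathcal F$ on a set of types consists of sets $\mathcal F(\mu,\nu)$ of *pairs* and $\mathcal F(\lambda,\mu,\nu)$ of *triples*. These are joint laws with the indicated one-variable marginals and almost everywhere positive densities, and we call them *members*. We require that the product laws be members and that reordering the variables of a member give a member.

**Definition 2.1** *A family is* closed *if the following hold.*

*(C1) The two-variable marginals of a member are members.*

*(C2) If $p(x,y)$ and $q(y,z)$ are members, so is $p(x,y)q(y,z)$.*

*(C3) If $p(x,y,z)$ and $q(x,y,w)$ are members with the same marginal $r(x,y)$, so is*

$$\int \frac{p(x,y,z)\,q(x,y,w)}{r(x,y)}\,\mu(dy).$$

**Definition 2.2** *A family is* regular *if, for every list of two or three types, the members in some neighborhood of the product law are the homeomorphic image of an open set of a Euclidean space under a map $\theta\mapsto p_\theta$, where $\theta\mapsto\sqrt{p_\theta}\in L^2$ is continuously differentiable with injective derivative.*

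This is the usual notion of a regular parametric model (Bickel et al., 1993), required only near independence. Fixing the one-variable marginals loses nothing. If they vary in a regular model too, we take each of them as a type (see the Appendix).

**Theorem 2.1** *Let $\mathcal F$ be closed and regular. For each type $\mu$ there are a statistic $u_\mu$, standard normal in $\mathbb R^{d}$ for some finite $d=d(\mu)\ge0$, and a finite-valued statistic $v_\mu$, with the following property. Under every member, the vector $U=(u_{\mu_i}(X_i))_i$ is jointly normal and independent of $V=(v_{\mu_i}(X_i))_i$, and the density of the member has the form $g(U)h(V)$.*

The converse is immediate. Given independent statistics $u_\mu,v_\mu$ of this kind, all the positive densities so described form a closed regular family, since (C1)–(C3) act on $g$ and $h$ separately.

From here through section 6, $\mathcal F$ is closed and regular. We write $\mathcal F(\lambda\otimes\mu,\nu)$ for the triples whose first two variables are independent. The letter $\pi$ stands for a type or a product of two types. A kernel is identified with its integral operator. Thus $P\in\mathcal F(\pi,\nu)$ is the conditional expectation operator $L^2(\nu)\to L^2(\pi)$, and $P^*$ is its adjoint. By (C1)–(C3),

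$$P\in\mathcal F(\pi,\mu),\quad Q\in\mathcal F(\pi,\nu)\quad\Longrightarrow\quad P^*Q\in\mathcal F(\mu,\nu). \tag{1}$$

To *apply* a pair $q(x',x)$ to the first variable of a member $p$ is to form $\int q(x',x)p(x,\cdot)\lambda(dx)$. The result is a member. For a triple $(X,Y,Z)$, join $(X',X)$ to $(X,Y)$ by (C2), and then use (C3) to delete $X$.

## 3 Scores, features and coordinates

Let $\theta=0$ correspond to the product law. A *score* is an element of the span of the functions $2\partial_i\sqrt{p_\theta}|_{\theta=0}$. The finite-dimensional spaces of scores are denoted by $\mathcal V(\pi,\nu)$ and $\mathcal V(\lambda,\mu,\nu)$.

**Lemma 3.1** *(i) The scores are exactly the $L^1$ limits of $(p_t-1)/t$, as $t\to0$, along curves of members.*

*(ii) If $\sup_\theta E_\theta F^2<\infty$, then $E_\theta F$ is continuously differentiable. Its derivative at the product law in the direction of a score $\sigma$ is $\langle F,\sigma\rangle$.*

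*(iii) The triples with $X\perp Y$, and those with both $X\perp Y$ and $X\perp Z$, form regular models near the product law. Their scores are the scores of triples whose corresponding two-variable marginals vanish, and (i) and (ii) hold for these models.*

Proof: See the Appendix.

By (i), (C1) and (C2), a marginal of a score is a score, and a score of pairs is also a score of triples. Hence there is an orthogonal decomposition

$$\mathcal V(\lambda,\mu,\nu)=\mathcal V(\lambda,\mu)\oplus\mathcal V(\lambda,\nu)\oplus\mathcal V(\mu,\nu)\oplus\mathcal W(\lambda,\mu,\nu). \tag{2}$$

Here $\mathcal W$ consists of the *three-factor scores*, those which integrate to zero in each variable. Also by (i), applying a pair to one variable of a score gives a score.

**Lemma 3.2** *The space $\mathcal V(\mu,\mu)$ is an algebra of operators closed under adjoints. Its unit is the orthogonal projection $\Pi=\Pi_\mu$ onto a finite-dimensional space $\mathcal L(\mu)$ of centered functions. Moreover, $\sigma=\sigma\Pi$ for $\sigma\in\mathcal V(\pi,\mu)$, and $P\Pi\in\mathcal V(\pi,\mu)$ for $P\in\mathcal F(\pi,\mu)$.*

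Proof: In (1), the map $Q\mapsto P^*Q$ is a linear $L^1$ contraction on kernels and preserves the product law. So $P^*\tau\in\mathcal V(\mu,\nu)$ for $\tau\in\mathcal V(\pi,\nu)$. For bounded $f,g$, we have $\langle f,P^*\tau g\rangle=E_P[f\cdot\tau g]$, and $\tau g\in L^2(\pi)$. Since the marginal $\pi$ is fixed, Lemma 3.1 (ii) lets us differentiate in $P$. As $\mathcal V(\mu,\nu)$ is finite-dimensional, we obtain

$$\sigma^*\tau\in\mathcal V(\mu,\nu)\qquad\text{for }\sigma\in\mathcal V(\pi,\mu),\ \tau\in\mathcal V(\pi,\nu). \tag{3}$$

Thus $\mathcal V(\mu,\mu)$, which is closed under adjoints by reordering, is an algebra of Hilbert–Schmidt operators.

Take a basis $\sigma_i$ and put $A=\sum\sigma_i^*\sigma_i$. The powers of $A$ are linearly dependent, so $A$ has finite spectrum and, being compact, finite rank. The projection $\Pi$ onto its range is a polynomial in $A$ without constant term, and is the unit of the algebra. For $\sigma\in\mathcal V(\pi,\mu)$, (3) gives $\sigma^*\sigma(I-\Pi)=0$, so $\sigma=\sigma\Pi$. Finally, differentiating $Q\mapsto PQ$ in the direction $\Pi$ shows that $P\Pi$ is a score. □

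We call the elements of $\mathcal L(\mu)$ *features*. By the lemma, pairs map features to features, and every three-factor score is a finite sum of products of three features.

View $\tau\in\mathcal W(\lambda,\nu,\mu)$ as an operator $L^2(\mu)\to L^2(\lambda\otimes\nu)$. Let $\mathcal L_1(\mu)$ be the span of the ranges of all such $\tau^*$, over all $\lambda,\nu$. These are the features that take part in three-factor scores. Let $\mathcal L_0(\mu)$ be the orthogonal complement in $\mathcal L(\mu)$, and let $\Pi_1,\Pi_0$ be the two projections.

**Lemma 3.3** *The projections $\Pi_0,\Pi_1$ belong to $\mathcal V(\mu,\mu)$, and the features in $\mathcal L_1(\mu)$ are bounded.*

Proof: The space $\mathcal L_1$ is the range of a finite sum of operators $\tau^*\tau$. This sum is a score by (3), and so is the projection onto its range.

For boundedness, we repeat the proof of (3) with one variable carried along. Put $\mathcal U(\lambda;\mu,\nu)=\mathcal V(\mu,\nu)\oplus\mathcal W(\lambda,\mu,\nu)$. This is the score space of the triples whose first variable is independent of each of the other two. If $p$ and $q$ are such triples, so is $\int p(x,y,z)q(x,y,w)\mu(dy)$ by (C3), and it equals $1$ when $q=1$.

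Differentiate in $q$, and then in $p$ against bounded test functions $f(x)g(z)h(w)$. Lemma 3.1 (ii) applies because the $(X,Y)$ marginal is fixed. Regarding elements of $\mathcal U$ as matrix-valued functions $\sigma(x):\mathcal L(\nu)\to\mathcal L(\mu)$, we find that

$$\sigma(x)^*\tau(x)\in\mathcal U(\lambda;\nu,\nu')\qquad\text{for }\sigma\in\mathcal U(\lambda;\mu,\nu),\ \tau\in\mathcal U(\lambda;\mu,\nu').$$

All pointwise powers of $\tau(x)^*\tau(x)$ therefore lie in one finite-dimensional space. So this matrix satisfies a nontrivial polynomial equation whose coefficients do not depend on $x$. Its eigenvalues, and hence the entries of $\tau(x)$, are bounded. For three-factor scores, these entries span $\mathcal L_1(\lambda)$. □

Every score is now integrable under every member of the same types, which permits the next definition.

**Definition 3.1** *The* coordinates *of a member $P$ are the score $\chi(P)$ such that $\langle\chi(P),\sigma\rangle=E_P\sigma$ for all scores $\sigma$ of the same types.*

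For $P\in\mathcal F(\pi,\mu)$, Lemma 3.2 gives

$$\chi(P)=P\Pi. \tag{4}$$

For any triple, the first three components of $\chi(P)$ in (2) are the coordinates of its marginals. If a pair $Q$ is applied to one variable of $P$, then

$$\chi(QP)=Q\chi(P), \tag{5}$$

because $E_{QP}\sigma=E_P[Q^*\sigma]$ and both $Q$ and $Q^*$ preserve scores.

The map $\chi$ is continuously differentiable near the product law, with the identity as its derivative there. To see this, apply Lemma 3.1 (ii) to the bounded three-factor scores, and to products of a bounded function and a feature, which determine (4). By the inverse function theorem, $\chi$ is a chart near the product law.

For small $a\in\mathcal V(\mu,\nu)$, let $P_a$ be the pair in this chart with coordinates $a$. For a real number $t$, we abbreviate $P_{t\Pi}$ to $P_t$.

**Theorem 3.1** *For each type $\mu$ there are a sub-$\sigma$-field $\mathcal S$ and a self-adjoint operator $N\ge0$ on $H=L^2(\mathcal S,\mu)$ such that:*

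*(i) for small $t>0$, $P_t=t^N$ on $H$ and $P_t=0$ on $H^\perp$;*

*(ii) the density of every member is $\mathcal S$-measurable in each variable of type $\mu$.*

*Furthermore, any two members with the same types and coordinates are equal.*

Proof: Uniqueness in the chart gives $P_t^*=P_t$ and $P_sP_t=P_{st}$ for small $s,t$. In particular $P_t=P_{\sqrt t}^2$ is positive semidefinite. Fix a small $t_0>0$. Uniqueness of positive roots gives $P_t=P_{t_0}^{\,r}$ when $t=t_0^r$ is small and $r$ is rational. Weak continuity in $t$ extends this to real $r$. This proves (i), with $H$ the closure of the range of $P_{t_0}$.

Let $X$ be a variable of type $\mu$ in a member, and let $S$ be the other variables. Draw $X'$ from the law of $X$ given $S$, conditionally independently of $X$. The law $K$ of $(X,X')$ is a member, and $K=CC^*$, where $CF=E[F(S)\mid X]$.

A Markov chain whose transition density is positive with respect to its invariant probability converges in total variation from almost every starting point (Tierney, 1994, Theorem 1). So $K^n\to1$ in $L^1$. For large $n$, we then have $K^n=P_a$ with $a$ so small that $P_a=P_{t_0}P_{a/t_0}$. Thus the self-adjoint operator $K^n$ vanishes on $H^\perp$, and so do $K$ and $C^*$. This shows that

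$$E[F(S)\mid X]\in H\qquad\text{for bounded }F. \tag{6}$$

Let $\mathcal R=P_{t_0}L^\infty$, a dense subspace of $H$ consisting of bounded functions and containing the constants. Applying (6) to the middle variable of a chain built by (C2) shows that products of two elements of $\mathcal R$ lie in $H$. Multiplication by an element of $\mathcal R$ therefore preserves $H$. So $H$ is the closure of the algebra generated by $\mathcal R$, which is $L^2(\mathcal S,\mu)$ for $\mathcal S=\sigma(\mathcal R)$. Now (6) gives (ii).

Finally, take two members with the same coordinates and apply $P_t$ to every variable. For small $t$, both results lie in the chart, and they are equal by (5). Since $P_t$ is injective on $H$, (6) lets us undo the applications one variable at a time. □

From now on, functions of a variable are taken to be $\mathcal S$-measurable. We refer to the last assertion of the theorem as *uniqueness*.

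## 4 Combining two independent variables

Fix a type $\mu$. For small $b,c\ge0$, let $T_{b,c}$ be the triple $(X,Y,Z)$ with coordinates $b\Pi(x,z)+c\Pi(y,z)$. By uniqueness, $X$ and $Y$ are independent. We call them the *inputs* and $Z$ the *output*. By (4),

$$T_{b,c}\,\phi=b\,\phi\otimes1+c\,1\otimes\phi\qquad(\phi\in\mathcal L).$$

In the Gaussian family, the output is $bX+cY$ plus independent noise. Comparing coordinates in (1) gives

$$T_{b,c}^*\,T_{b',c'}=P_{bb'+cc'}. \tag{7}$$

**Lemma 4.1** *The spectrum of $N$ consists of nonnegative integers. Thus $H=\bigoplus_{n\ge0}H_n$, with $P_t=t^n$ on $H_n$. The space $H_0$ consists of the constants, and $H_1=\mathcal L$.*

Proof: Fix a small $c>0$, and take $b_i=cx_i$ with $x_i\in[0,1]$. By (7), the operator

$$\sum_{i,j}\xi_i\xi_j\,\{c^2(1+x_ix_j)\}^N$$

is positive semidefinite for all real $\xi_i$. So $(1+xy)^n$ is a positive semidefinite kernel on $[0,1]$ for each $n$ in the spectrum. Taking $k$th divided differences at $0$ in both variables, and passing to the limit, gives $\binom nk\ge0$ for all $k$. This forces $n$ to be an integer. The last assertions follow from $P_t=1+t\Pi+o(t)$ in $L^1$. □

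The integrality argument is the one used for Hadamard powers by FitzGerald and Horn (1977). The resulting expansion of $P_t$ is a canonical expansion in the sense of Lancaster (1958). We say that the elements of $H_n$ have *degree* $n$.

For every pair $Q$, comparison of coordinates gives $QP_t=P_tQ$ and

$$T_{b,c}\,Q=(Q\otimes Q)\,T_{b,c}, \tag{8}$$

where each operator is taken for the appropriate type. Hence pairs preserve degree and, taking $Q=P_t$, $T_{b,c}$ preserves total degree. For fixed small $\epsilon$ and smaller $b,c$, we also have $T_{b,c}=(P_{b/\epsilon}\otimes P_{c/\epsilon})T_{\epsilon,\epsilon}$. So there are linear maps $\Delta_{jk}:H_{j+k}\to H_j\otimes H_k$ such that

$$T_{b,c}f=\sum_{j+k=n}b^jc^k\Delta_{jk}f\qquad(f\in H_n). \tag{9}$$

Since the $(Y,Z)$ marginal is $P_c$, we have $\Delta_{0n}f=1\otimes f$.

For a feature $\phi$, define $D_\phi:H_n\to H_{n-1}$ by

$$\langle D_\phi f,g\rangle=\langle\Delta_{1,n-1}f,\ \phi\otimes g\rangle,\qquad D_\phi1=0.$$

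Then $D_\phi^*1=\phi$. Choose an orthonormal basis $\phi_i$ of $\mathcal L$ made of bases of $\mathcal L_0$ and $\mathcal L_1$, and write $D_i=D_{\phi_i}$. By (7), $\|T_{b,c}f\|^2=(b^2+c^2)^n\|f\|^2$ on $H_n$. The coefficient of $b^2c^{2n-2}$ gives

$$\sum_iD_i^*D_i=N. \tag{10}$$

In particular, each $H_n$ is finite-dimensional, by induction. From (8) we get

$$D_\phi Q=Q\,D_{Q^*\phi}\qquad\text{for every pair }Q. \tag{11}$$

So far, degree has no connection with multiplication of functions. The next theorem supplies one. Let $S_{r,s,t}$ be the law of variables $W,Y,Z$ that are conditionally independent given a variable of type $\mu$, and are joined to it by $P_r,P_s,P_t$. It is a member, obtained from (C2) by applying $P_r$ to the middle variable. Its moments are

$$E[h(W)f(Y)g(Z)]=E_\mu[P_rh\cdot P_sf\cdot P_tg]. \tag{12}$$

Listing components in the order $WY$, $WZ$, $YZ$, $WYZ$, we have

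$$\chi(S_{r,s,t})=(rs\Pi,\ rt\Pi,\ st\Pi,\ rst\kappa) \tag{13}$$

for a fixed three-factor score $\kappa$. We also fix a small $\rho>0$ and put $Q_0=P_{\rho\Pi_0}$. Applying $Q_0$ to any variable of a triple makes its three-factor coordinate zero.

**Theorem 4.1** *For $\phi\in\mathcal L$ and $f\in H_n$,*

$$\phi f=D_\phi f+C_\phi f+D_\phi^*f, \tag{14}$$

*where $C_\phi$ preserves degree, and $C_\phi=0$ if $\phi\in\mathcal L_0$. The space $H_0\oplus\cdots\oplus H_n$ consists of the polynomials of degree at most $n$ in the features. In particular, features have all moments.*

Proof: For bounded $h,f,g$, the expectation $E[h(W)f(Y)g(Z)]$ is a continuously differentiable function $M$ of the coordinates near $0$. Fix a small $c>0$ and let $st=c$. We differentiate $M$ at the point $(0,0,c\Pi,0)$ along three curves, putting $\phi=\Pi h$.

The curve $r\mapsto S_{r,s,t}$ has direction $(s\Pi,t\Pi,0,c\kappa)$. By (12), the derivative is $\langle\phi P_sf,P_tg\rangle$.

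The curve $b\mapsto T_{b,c}$, with inputs $W,Z$ and output $Y$, has direction $(\Pi,0,0,0)$. By (9), the derivative is $s^{-1}\langle D_\phi P_sf,P_tg\rangle$.

Exchanging $Y$ and $Z$ gives the direction $(0,\Pi,0,0)$ and the derivative $t^{-1}\langle D_\phi^*P_sf,P_tg\rangle$. The operators $D_\phi P_s$ and $D_\phi^*P_s$ are bounded, by (10).

By linearity of the derivative,

$$\Gamma=\langle(\phi-D_\phi-D_\phi^*)P_sf,\ P_tg\rangle$$

is the derivative of $M$ in the direction $(0,0,0,c\kappa)$. It therefore depends on $s,t$ only through $st$.

If $\phi\in\mathcal L_1$, take $h=\phi$. As $\phi$ is bounded, the conclusion extends to all $f,g\in H$. For $f\in H_n$ and $g\in H_k$, we have $\Gamma=s^nt^k\langle(\phi-D_\phi-D_\phi^*)f,g\rangle$. So this inner product vanishes unless $n=k$, which is (14).

Next replace $h$ by $Q_0h$. Then $\phi=\rho\Pi_0h$, which ranges over all of $\mathcal L_0$. By (5) and uniqueness, $M$ no longer depends on the three-factor coordinate, so $\Gamma=0$. Hence $\phi P_sf=(D_\phi+D_\phi^*)P_sf$ for bounded $f$. Multiplication by $\phi$ is a closed operator, so this holds for all $f\in H$. Taking $f\in H_n$ gives (14) with $C_\phi=0$. The general case follows by linearity in $\phi$.

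By (14), polynomials of degree at most $n$ lie in $H_0\oplus\cdots\oplus H_n$. Conversely, for $f\in H_n$ with $n\ge1$, (10) and (14) show that $nf-\sum\phi_iD_if$ has only components of lower degree. Induction completes the proof. □

Splitting multiplication into lowering, preserving and raising parts is standard for orthogonal polynomials; see Accardi, Kuo, and Stan (2004). The special point here is that the lowering parts also satisfy (10).

## 5 The normal part and the finite part of a variable

We need one more coincidence of laws.

**Lemma 5.1** *For $h\in Q_0H_2$ and $f,g\in H_n$,*

$$E_\mu[hfg]=\sum_{i,j}E_\mu[h\phi_i\phi_j]\,\langle D_if,D_jg\rangle. \tag{15}$$

Proof: Let $Y,Z$ be conditionally independent outputs of $T_{b,c}$ with the same inputs $W,X$. By (C3), $(W,Y,Z)$ is a member. Its pair coordinates are $b\Pi,b\Pi,s^2\Pi$, where $s^2=b^2+c^2$. For $b$ small compared with $c$, these are also the pair coordinates of $S_{b/s,s,s}$.

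After $Q_0$ is applied to $W$, the two members have the same coordinates and are equal. So they give the same expectation to $h(W)f(Y)g(Z)$. By (9), (12) and orthogonality in $X$,

$$b^2s^{2n-2}E_\mu[hfg]=\sum_{j+k=n}b^{2j}c^{2k}\,E_{\mu\otimes\mu}\big[(h\otimes1)\,\Delta_{jk}f\,\Delta_{jk}g\big].$$

The term $j=0$ vanishes because $E_\mu h=0$. Divide by $b^2$ and let $b\to0$. □

**Theorem 5.1** *There is an orthogonal decomposition $\mathcal L=\mathcal G\oplus\mathcal B$, with $\mathcal G\subseteq\mathcal L_0$, having the following properties. An orthonormal basis $u$ of $\mathcal G$ is a standard normal vector. A basis $v$ of $\mathcal B$ is finite-valued and independent of $u$, and $\mathcal S=\sigma(u,v)$ up to null sets. On polynomials in $(u,v)$, $D_{u_i}$ is the derivative with respect to $u_i$.*

Proof: We first define $\mathcal G$ and $\mathcal B$. Let $\phi_1,\dots,\phi_l$ be the chosen basis of $\mathcal L_0$. For a symmetric $l\times l$ matrix $A$, put

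$$m(A)=\sum_{i,j}A_{ij}(\phi_i\phi_j-\delta_{ij})=\sum_{i,j}A_{ij}D_i^*D_j^*1\in H_2.$$

Multiplications by features commute, so the operators $D_\phi$ commute, by (14). For $h=m(A)$, (11) gives $Q_0h=\rho^2h$, and then $D_\psi h=0$ for $\psi\in\mathcal L_1$.

With the trace inner product on matrices, the adjoint of $m$ is $(m^*h)_{ij}=D_iD_jh$. Two uses of (10) give $\|m^*h\|^2=2\|h\|^2$ on the range of $m$. Thus $m^*m$ is twice the projection onto $(\ker m)^\perp$. If the matrices $A^\alpha$ form an orthonormal basis of $\ker m$, this says that, for indices at most $l$,

$$E_\mu[\phi_i\phi_j\phi_k\phi_r]=\delta_{ij}\delta_{kr}+\delta_{ik}\delta_{jr}+\delta_{ir}\delta_{jk}-2\sum_\alpha A^\alpha_{ij}A^\alpha_{kr}. \tag{16}$$

The last sum must be symmetric in all four indices. Exchanging $j$ and $k$, and then summing over $k=r$, gives

$$\sum_\alpha(A^\alpha)^2=\sum_\alpha(\operatorname{tr}A^\alpha)A^\alpha\in\ker m.$$

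Hence $\sum_{\alpha,i}(\sum_jA^\alpha_{ij}\phi_j)^2$ is constant, and the features in the ranges of the $A^\alpha$ are bounded. Let $\mathcal G\subseteq\mathcal L_0$ be the common kernel of the $A^\alpha$, and let $\mathcal B$ be its orthogonal complement in $\mathcal L$. With Lemma 3.3, we see that all features in $\mathcal B$ are bounded.

Next we prove the commutation relation

$$D_\phi(\psi f)-\psi D_\phi f=\langle\phi,\psi\rangle f\qquad(\phi\in\mathcal G,\ \psi\in\mathcal L) \tag{17}$$

for polynomials $f$. We use brackets for commutators.

Suppose that $\psi\in\mathcal L_0$, and let $h=\phi\psi-\langle\phi,\psi\rangle$, an element of $Q_0H_2$. Then

$$E_\mu[h\phi_i\phi_j]=\langle\phi,\phi_i\rangle\langle\psi,\phi_j\rangle+\langle\phi,\phi_j\rangle\langle\psi,\phi_i\rangle.$$

This follows from (16) if $i,j\le l$. Otherwise both sides vanish, the left side being $D_iD_jh$. So (14) and (15) give

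$$D_\phi D_\psi^*+D_\phi^*D_\psi-\langle\phi,\psi\rangle I=D_\psi^*D_\phi+D_\phi^*D_\psi.$$

Thus $[D_\phi,D_\psi^*]=\langle\phi,\psi\rangle I$, which proves (17) in this case.

Suppose that $\psi\in\mathcal L_1$. Multiplications by $\phi$ and $\psi$ commute, and $C_\phi=0$. The parts of this identity that change degree by $-2$, $-1$ and $0$ are

$$[D_\phi,D_\psi]=0,\qquad[D_\phi,C_\psi]=0,\qquad[D_\phi,D_\psi^*]+[D_\phi^*,D_\psi]=0.$$

Let $Q=P_{s\Pi_0+t\Pi_1}$ with small positive $s\ne t$. It is invertible on each $H_n$, because $QP_{t\Pi_0+s\Pi_1}=P_{st}$. By (11), conjugation by $Q$ multiplies the last two commutators by $t/s$ and $s/t$ respectively. So each of them vanishes, and (17) follows.

By (17) and $D_\phi1=0$, the operator $D_{u_i}$ is differentiation with respect to $u_i$. For every polynomial $F$,

$$E_\mu[u_iF(u,v)]=\langle D_{u_i}^*1,F\rangle=E_\mu[\partial F/\partial u_i].$$

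This is the identity of Stein (1972). By recursion, the mixed moments of $(u,v)$ are those of a standard normal vector independent of $v$. They determine the law, since $v$ is bounded.

It remains to show that $v$ is finite-valued. Take $v$ orthonormal. By (14), $D_{v_i}$ is one block diagonal of multiplication by $v_i$, so its norm is at most $\|v_i\|_\infty$. For a polynomial $F$ in $v$ alone, (10) gives

$$\langle F,NF\rangle=\sum_i\|D_{v_i}F\|^2\le\Big(\sum_i\|v_i\|_\infty^2\Big)\|F\|^2.$$

If these polynomials formed an infinite-dimensional space, then for every $n$ some nonzero one would be orthogonal to $H_0,\dots,H_n$. That contradicts the inequality for large $n$. So each $v_i$ satisfies a polynomial equation and is finite-valued. Finally, $\mathcal S=\sigma(u,v)$ because polynomials in the features are dense in $H$. □

## 6 Proof of the main theorem

Choose $u_\mu,v_\mu$ for every type by Theorem 5.1. Call a member *split* if $U$ is jointly normal and independent of $V$. By Theorem 3.1 (ii), the density of a split member has the form $g(U)h(V)$. We have to show that every member is split. The operations (C1)–(C3) preserve this property, and a member that is a limit of split members is split.

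**Lemma 6.1** *Every pair is split. If applying $P_t$, for a small $t>0$, to one variable of a triple gives a split triple, then the original triple is split.*

Proof: By Theorem 5.1, $\mathcal B$ is exactly the space of bounded features. A pair $P$ therefore maps $\mathcal B(\nu)$ into $\mathcal B(\mu)$, and $P^*$ maps $\mathcal G(\mu)$ into $\mathcal G(\nu)$. For $\phi\in\mathcal G(\mu)$ and polynomials $f,g$, (11) and (14) give

$$E_P[\phi(X)f(X)g(Y)]=\langle(D_\phi+D_\phi^*)f,Pg\rangle=E_P[(D_\phi f)(X)\,g(Y)]+E_P[f(X)\,(D_{P^*\phi}g)(Y)].$$

The same holds with the variables exchanged. Hence $E[U_iF]=\sum_j\operatorname{Cov}(U_i,U_j)E[\partial F/\partial U_j]$ for every polynomial $F(U,V)$. As before, this determines the law, and $P$ is split.

In particular,

$$P_t\{e^{i\omega\cdot u}k(v)\}=e^{-(1-t^2)|\omega|^2/2}\,e^{it\omega\cdot u}\,(P_tk)(v).$$

Being injective, $P_t$ is a bijection on the functions of $v$. A triple is split exactly when there is a quadratic form $q$ with $E[e^{i\omega\cdot U}k(V)]=e^{-q(\omega)}E[k(V)]$ for all $\omega,k$. The display shows that if this holds after $P_t$ is applied, it held before. □

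**Lemma 6.2** *For small $\epsilon>0$, $T_{\epsilon,\epsilon}$ is split. So is every triple whose coordinates are a three-factor score.*

Proof: For small $\eta>0$, let $R_\eta$ be the member $(W,Y,Z)$ with coordinates $(\epsilon\Pi,\eta^2\Pi,\epsilon\Pi,\epsilon\eta\kappa)$. By (13) and uniqueness, applying $P_\eta$ to $Y$ turns $R_\eta$ into $S_{\eta,\epsilon,\eta}$. The latter is built from pairs and is split. So $R_\eta$ is split by Lemma 6.1. As $\eta\to0$, it converges to $T_{\epsilon,\epsilon}$ with output $Y$.

Now suppose that $\chi(P)$ is a three-factor score. By (5), applying $P_t$ to all three variables gives the same member as applying $P_{t\Pi_1}$. The pair $P_{t\Pi_1}$ is split and its normal parts are uncorrelated, since $\mathcal G\subseteq\mathcal L_0$. Its density therefore depends only on the finite parts. The resulting triple has a density depending only on $V$, so it is split. Lemma 6.1 shows that $P$ is split. □

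**Proof of Theorem 2.1:** Fix three types and a small $\epsilon>0$. Suppose that two variables $X,Y$ of a split triple are independent, and let $a$ be a small score of pairs of their types. Apply $P_a$ to the first input of $T_{\epsilon,\epsilon}$, and combine the result with the triple by (C3), deleting $Y$. This replaces $Y$ by a variable $Y'$ of the same type, with

$$E[\phi(Y')\mid\text{the old triple}]=\epsilon\,\phi(Y)+\epsilon\,(a\phi)(X)$$

for features $\phi$. The new triple is split. We call this *adding $X$ to $Y$ with coefficient $a$*.

Start with the triple $(X,Y,Z)$ whose coordinates are a small three-factor score $\tau$. It is split, and its variables are pairwise independent by uniqueness. We make three additions.

1. Add $Y$ to $Z$ with coefficient $b$, obtaining $Z'$. The pair $(X,Z')$ has coordinates zero, so it is independent.
2. Add $X$ to $Z'$ with coefficient $a$, obtaining $Z''$.
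3. Add $X$ to $Y$ with coefficient $c$, obtaining $Y'$.

The triple $(X,Y',Z'')$ is split. The variables $Y',Z''$ are conditionally independent given the independent variables $X,Y$. By (4), for features $\phi,\psi$,

$$\begin{aligned}E[\phi(Y')\mid X,Y]&=\epsilon\,\phi(Y)+\epsilon\,(c\phi)(X),\\ E[\psi(Z'')\mid X,Y]&=\epsilon\,(a\psi)(X)+\epsilon^2(b\psi)(Y)+\epsilon^2(\tau\psi)(X,Y).\end{aligned}$$

So the coordinates of $(X,Y',Z'')$ are a polynomial function of $(a,b,c,\tau)$, with no constant term and with linear part

$$(\epsilon c,\ \epsilon a,\ \epsilon^3b,\ \epsilon^3\tau)$$

in the decomposition (2). By the inverse function theorem, they cover a neighborhood of $0$. By uniqueness, every triple with small coordinates is split.

Given any triple, apply $P_t$ to its three variables. For small $t$ the coordinates become small, so the result is split. By Lemma 6.1, so is the given triple. □

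## 7 Consequences, and connectors of one and two variables

We begin with models involving a discrete variable.

**Corollary 7.1** *In a closed regular family, the density of a pair with one countably valued variable takes only finitely many values, apart from a null set. Hence no such family contains a CG law in which a discrete and a continuous variable are dependent, or a bivariate auto-Poisson law (Besag, 1974) with nonzero interaction.*

Proof: A countably valued variable has $d=0$, so the density is $h(V)$. For the CG law, some ratio $\Pr(I=i\mid x)/\Pr(I=i)$ is a continuous nonconstant function of $x$. For the auto-Poisson law, $p(x,y)p(0,0)/\{p(x,0)p(0,y)\}=e^{\beta xy}$ takes infinitely many values. □

Thus the difficulty with CG distributions cannot be removed by passing to a larger regular family, even for three variables.

**Corollary 7.2** *Let $\mathcal F$ be closed and regular. Suppose that each type has a positive continuous Lebesgue density on an open interval, and that the pairs have positive continuously differentiable densities. Then every member has a Gaussian copula.*

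Proof: See the Appendix.

These are the nonparanormal laws of Liu, Lafferty, and Wasserman (2009). For copulas, the conclusion passes from three variables to any number, with no regularity assumed beyond three.

**Corollary 7.3** *Let a class of copulas of all dimensions be closed under reordering, marginalization, and Markov combination over one or two shared variables. Suppose that its members of dimensions two and three form a regular family, that its pairs have positive continuously differentiable densities, and that some pair is dependent. Then every copula in the class is Gaussian.*

Proof: By the proof of Corollary 7.2, $\mathcal L$ is spanned by the normal quantile function $u$. The only coordinates are correlations, so all Gaussian pairs and triples with small correlations are members.

Let $(X_1,\dots,X_n)$ belong to the class. Attach $Z_1$ to $X_1$, and then successively $Z_k$ to $(Z_{k-1},X_k)$, so that

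$$u(Z_k)=\epsilon\,u(Z_{k-1})+\beta_k\,u(X_k)+\text{independent normal noise},$$

with the first term absent for $k=1$. This is possible for small $\epsilon>0$ and small $\beta_k$. Indeed, $(Z_{k-1},X_k)$ is a Gaussian pair with absolute correlation at most $\epsilon+|\beta_{k-1}|$, so the required triple has small correlations.

The normal variable $u(Z_n)$ is $\sum\epsilon^{n-k}\beta_ku(X_k)$ plus independent normal noise. Dividing characteristic functions shows that this sum is normal. Up to scale, it is an arbitrary linear combination of the $u(X_k)$. □

Kim treats minimal connectors (the separating sets of a decomposable graph) of one node separately from larger ones. For distributions, the two cases are entirely different.

**Theorem 7.1** *There is a class of positive polynomial densities of all dimensions, with uniform one-variable marginals, that is regular in each dimension and closed under reordering, marginalization, and Markov combination over at most one variable. It contains non-Gaussian pairs.*

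Proof: Let the variables be uniform on $[-1,1]$. Consider the densities $\prod(1+\theta_{ij}x_ix_j)$, where the product is over the edges of a forest of any size and $|\theta_{ij}|<1$. Let $L_n$ be the linear span of their $n$-variable marginals.

A leaf that is integrated out contributes a factor $1$, so we may assume that every leaf is retained. Each retained variable then has at most $n-1$ neighbors. Thus $L_n$ consists of polynomials of degree at most $n-1$ in each variable, and is finite-dimensional.

Take as members the elements of $L_n$ that have integral one and are positive on the closed cube. They have uniform marginals. They form an open subset of an affine space, on which $p\mapsto\sqrt p$ is smooth with injective derivative, so they form a regular model.

Marginalization is linear and maps spanning elements to spanning elements. Combination over at most one variable is multiplication, which is bilinear. It also preserves spanning elements, because two forests joined at one node form a forest. The class is therefore closed, and it contains $1+\theta x_1x_2$. □

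## 8 Further Discussion and Concluding Remarks

The smallest combination in which marginal models share two variables already restricts a regular family of positive densities to Gaussian and finite-state dependence, with the two parts independent. Keeping the marginal models small therefore does not make other regular closed families available. Sharing one variable does, by Theorem 7.1. In that case the operation on pairs is the Markov product of Darsow, Nguyen, and Olsen (1992), and no joint density appears in a denominator.

The proof uses positivity of the densities, and it uses independence as an interior point with finite, nonsingular Fisher information. We make no claim about closed families for which independence is a boundary or singular point, except that their non-split members belong to no closed regular family. Theorem 2.1 identifies the families that contain every closed regular one, but does not list their closed subfamilies. Beyond three variables, our conclusion is limited to the copula classes of Corollary 7.3.

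## Appendix: Proofs

**Proof of Lemma 3.1:** Squaring the expansion of $\sqrt{p_\theta}$ gives $p_\theta=1+\theta\cdot s+o(|\theta|)$ in $L^1$, where the components of $s$ are linearly independent. Thus $\|p_\theta-1\|_1$ is comparable to $|\theta|$ near $0$. Since the parametrization is a homeomorphism onto a neighborhood, (i) follows.

For (ii), the functions $F\sqrt{p_\theta}$ are bounded in $L^2$ and continuous in measure as functions of $\theta$. They are therefore weakly continuous. The identity

$$E_{\theta'}F-E_\theta F=\big\langle\sqrt{p_{\theta'}}-\sqrt{p_\theta},\ F(\sqrt{p_{\theta'}}+\sqrt{p_\theta})\big\rangle$$

shows that the derivative is $2\langle\nabla\sqrt{p_\theta},F\sqrt{p_\theta}\rangle$, which is continuous.

For (iii), the expectations of suitable bounded functions form a continuously differentiable chart on the pairs near the product law, by (ii). So the map from a triple to one or both of the indicated marginals is continuously differentiable. Its derivative at the product law is onto, because adjoining an independent variable turns any score of pairs into a score of triples. The implicit function theorem gives (iii). □

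The last argument also justifies fixing the one-variable marginals. Suppose that the laws of one, two and three variables form regular models containing all products of the one-variable laws. The map to the one-variable marginals has a surjective derivative at each product law, so its fibers are regular there.

**Proof of Corollary 7.2:** Fix a type and a small $t>0$. Almost everywhere,

$$\log p_t(x,y)=\frac{2t\,u(x)\cdot u(y)-t^2|u(x)|^2-t^2|u(y)|^2}{2(1-t^2)}+\log h(v(x),v(y)),$$

with constants absorbed in $h$. Since $u$ is normal and independent of $v$, we can choose $y_0,\dots,y_d$ with the same value of $v$ and affinely independent values of $u$, for each of which the identity holds for almost all $x$. Subtracting these identities shows that $u$ has a continuously differentiable version.

Then $h(v(x),v(y))$ has a continuous version with finitely many values on a connected set, so it is constant. This gives $P_tv=0$, whereas $P_tv=tv$. Hence $\mathcal B=0$.

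A continuously differentiable curve has Lebesgue measure zero in dimension two or more, so $d\le1$. If $d=0$, the variable is independent of the others in every member. Suppose that $d=1$ and $u'(x_0)=0$. Then $\mu\{|u-u(x_0)|\le\delta\}/\delta\to\infty$ as $\delta\to0$, which is impossible for a normal variable. So $u$ is strictly monotone. Up to sign, it is the normal quantile of the distribution function of $\mu$, and Theorem 2.1 gives the result. □

## References

Accardi, L., Kuo, H.-H., and Stan, A. (2004), Characterization of probability measures through the canonically associated interacting Fock spaces, *Infinite Dimensional Analysis, Quantum Probability and Related Topics*, **7**, 485-505.

Besag, J. (1974), Spatial interaction and the statistical analysis of lattice systems, *Journal of the Royal Statistical Society*, B, **36**, 192-236.

Bickel, P. J., Klaassen, C. A. J., Ritov, Y., and Wellner, J. A. (1993), *Efficient and Adaptive Estimation for Semiparametric Models*, Baltimore: Johns Hopkins University Press.

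Bryc, W. (2001), Stationary random fields with linear regressions, *The Annals of Probability*, **29**, 504-519.

Bryc, W. and Plucińska, A. (1985), A characterization of infinite Gaussian sequences by conditional moments, *Sankhyā*, A, **47**, 166-173.

Darsow, W. F., Nguyen, B., and Olsen, E. T. (1992), Copulas and Markov processes, *Illinois Journal of Mathematics*, **36**, 600-642.

Dawid, A. P. and Lauritzen, S. L. (1993), Hyper Markov laws in the statistical analysis of decomposable graphical models, *The Annals of Statistics*, **21**, 1272-1317.

FitzGerald, C. H. and Horn, R. A. (1977), On fractional Hadamard powers of positive definite matrices, *Journal of Mathematical Analysis and Applications*, **61**, 633-642.

Frydenberg, M. (1990), Marginalization and collapsibility in graphical interaction models, *The Annals of Statistics*, **18**, 790-805.

Geiger, D. and Heckerman, D. (2002), Parameter priors for directed acyclic graphical models and the characterization of several probability distributions, *The Annals of Statistics*, **30**, 1412-1440.

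Keret, N., Taeb, A., and Shojaie, A. (2026), Integrating multi-source local information for global undirected graph reconstruction via integer programming, arXiv:2610.38729.

Kim, S.-H. (n.d.), Towards a statistical foundation in combining structures of decomposable graphical models, manuscript, Korea Advanced Institute of Science and Technology.

Lancaster, H. O. (1958), The structure of bivariate distributions, *The Annals of Mathematical Statistics*, **29**, 719-736.

Liu, H., Lafferty, J., and Wasserman, L. (2009), The nonparanormal: semiparametric estimation of high dimensional undirected graphs, *Journal of Machine Learning Research*, **10**, 2295-2328.

Massa, M. S. and Lauritzen, S. L. (2010), Combining statistical models, *Contemporary Mathematics*, **516**, 239-259.

Sokoloski, S. (2024), A unified theory of exact inference and learning in exponential family latent variable models, arXiv:2404.19501.

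Stein, C. (1972), A bound for the error in the normal approximation to the distribution of a sum of dependent random variables, *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, **2**, 583-602.

Tierney, L. (1994), Markov chains for exploring posterior distributions, *The Annals of Statistics*, **22**, 1701-1762.

Watanabe, Y. (2010), Discrete geometric analysis of message passing algorithm on graphs, arXiv:1004.4942.
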